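# On the Limits of Consistent Unit Root Selection in Sparse Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2012) decides on a unit root by selecting variables in a Dickey-Fuller regression. We determine how reliable any such decision can be. The regression is Gaussian, starts at zero, and has $T$ observations and $p\le T$ lagged differences, at most $s$ of them relevant. Suppose a procedure retains the lagged level with probability bounded away from zero in the AR(1) with coefficient $1-r$, $0<r\le1$. Then it also does so in some unit root model with probability at least $\exp\{-C(1+T/m^*)\}$, where
$$m^*=\max\left\{s,\ \frac1r,\ \min\left(p,\ \frac{(s^2/T)^{1/4}}{r}\right)\right\}.$$
If the error variance is known, $p(\log T)^5/T\to0$ and $Tr\to\infty$, this exponent is attained up to a constant factor. Under this restriction on $p$ we obtain the detection boundary against AR(1) alternatives at error level $\exp(-\lambda_T)$, $\lambda_T\to\infty$. It is $\lambda_T/T$ when $p\lambda_T\ll T$. It jumps to $(\lambda_T/T)\max(1,s^2/T)^{1/4}$ when $s\lambda_T\ll T\ll p\lambda_T$. When $s\lambda_T\gg T$, not even white noise can be detected.

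*Keywords:* Adaptive LASSO, consistent model selection, unit root, sparsity, error exponent, detection boundary.

## 1. Introduction

Shrinkage estimators make it possible to choose lags and decide on a unit root in a single step. In the Dickey-Fuller regression
$$\Delta y_t=\rho y_{t-1}+\sum_{j=1}^p\beta_j\Delta y_{t-j}+\epsilon_t,\tag{1}$$
one reports a unit root if $y_{t-1}$ is dropped. Kock (2012) proves that for fixed $p$ the Adaptive LASSO of Zou (2006) does this consistently, also when the lag structure has gaps. His Theorem 6 shows that the price is a complete loss of power against the AR(1) with $\rho=c/T$. Caner and Knight (2013) use the Bridge estimator for the same purpose.

Later work has extended both sides of this result. Huang et al. (2025) obtain consistent selection in unit root models with many predictors. They assume fewer than $\sqrt T$ autoregressive lags, summable coefficients, and a lower bound on the nonzero ones. Reichold and Schneider (2026) point out that Kock (2012) leaves the smallest detectable alternative undetermined, and they find it for the Adaptive LASSO in cointegrating regressions of fixed dimension. These are results about particular procedures.

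Results about all procedures concern two extremes. For given short run dynamics, Elliott et al. (1996) derive the power envelope at $\rho=c/T$. For unrestricted dynamics, unit root and stationary models are nearly observationally equivalent; see Cochrane (1991), Blough (1992) and Faust (1996). Between the extremes, Paparoditis and Politis (2018) explain why the augmented Dickey-Fuller test loses power as $p$ grows. The appeal of variable selection is the hope of paying only for the $s$ relevant lags rather than for all $p$. We know of no earlier result that says when a unit root decision can achieve this.

We show three things for the Gaussian model started at zero, with AR(1) alternatives $\rho\in[-1,0)$.

(i) A finite sample lower bound holds for the probability of wrongly retaining $y_{t-1}$. It covers every procedure and all $s\le p\le T$.

(ii) For known variance, $p=o(T/\log^5T)$ and $T|\rho|\to\infty$, its exponent is sharp up to a constant. No logarithmic factor is lost.

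(iii) Once $s\gg\sqrt T$, the detection boundary is discontinuous in $p$. Adding candidate lags while keeping $s$ fixed can move it by a power of $T$.

The closest analogue with independent data is inference on a sum of sparse coefficients, studied by Cai and Low (2004) and Cai and Guo (2017). A factor of the form $\sqrt s/T^{1/4}$ also occurs in a lower bound of the latter paper. Here the design is generated by the unknown coefficients, and the required error level determines how many lags take part in the hardest problem. The second feature causes the jump.

Section 2 gives the setup, Section 3 the two bounds and Section 4 the local analysis. Section 5 concludes, and the Appendix contains the proofs.

## 2. Setup and Notation

We observe $y_1,\dots,y_T$ from (1), where $y_t=0$ for $t\le0$ and the $\epsilon_t$ are i.i.d. $N(0,1)$. Lower bounds for this model also apply when the variance or the error distribution is unknown.

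Let $P_r$ be the law of the data when $\rho=-r\in[-1,0)$ and $\beta=0$. Let $Q_\beta$ be the law when $\rho=0$. Put $\phi_\beta(z)=1-\sum_j\beta_jz^j$, and for $1\le s\le p$ define
$$\mathcal B=\{\beta\in\mathbb R^p:\ \beta\text{ has at most }s\text{ nonzero entries}\},\qquad \mathcal B_0=\Big\{\beta\in\mathcal B:\ \min_{|z|\le1}|\phi_\beta(z)|\ge\tfrac14\Big\}.$$
Models in $\mathcal B_0$ have exactly one unit root and uniformly stable differences.

A *selector* is a measurable set $\mathcal R\subset\mathbb R^T$, consisting of the samples for which $y_{t-1}$ is retained. An example is $\{\hat\rho\ne0\}$ for the Adaptive LASSO with any tuning. The worst case errors of a selector are
$$\alpha(\mathcal R)=\sup_{\beta\in\mathcal B}Q_\beta(\mathcal R),\qquad \alpha_0(\mathcal R)=\sup_{\beta\in\mathcal B_0}Q_\beta(\mathcal R)\le\alpha(\mathcal R).$$
The results are stated in terms of
$$K=(s^2/T)^{1/4},\qquad m^*=\max\{s,\ 1/r,\ \min(p,K/r)\}.\tag{2}$$

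**2.1. Notation.** For a power series $f$, $\|f\|$ and $\|f\|_1$ are the $\ell_2$ and $\ell_1$ norms of its coefficients, and $\|f\|_\infty=\sup_{|z|=1}|f(z)|$. The series $f_J$ keeps the coefficients with index in $J$. We write $B_k(z)=1+z+\dots+z^{k-1}$.

$L$ is the $T\times T$ lag matrix, so $\|f(L)\|_{op}\le\|f\|_\infty\le\|f\|_1$. For $v\in\mathbb R^T$ let $\hat v(z)=\sum_tv_tz^t$. Then
$$\|f(L)v\|\le\|f\hat v\|\le\|f\|\,\|\hat v\|_\infty.\tag{3}$$
A subscript $I$ on a norm or inner product of vectors restricts the sum to $t\in I$. The letters $c$ and $C$ denote positive universal constants whose values may change. KL denotes Kullback-Leibler divergence.

## 3. Lower and upper bounds

We start with the negative result.

**Theorem 1** (Lower bound for every selector). *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $1\le s\le p\le T$ and $r\in(0,1]$, every selector with $P_r(\mathcal R)\ge\eta$ satisfies*
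$$\alpha_0(\mathcal R)\ge\exp\{-C_\eta(1+T/m^*)\}.$$

Each term of (2) corresponds to a unit root model that imitates $P_r$. The term $1/r$ comes from the random walk. The other two use the identity $y_{t-1}=\sum_{j\ge1}\Delta y_{t-j}$, by which $\rho=-r$ amounts to a coefficient $-r$ on every lagged difference. Tapering these coefficients to zero over $m$ lags gives a unit root model at divergence at most $T/m$. This is a quantitative form of near observational equivalence, and the choice $m=s$ gives the term $s$.

The last term arises because $m$ can exceed $s$. We place about $s$ coefficients of size $rm/s$ at random among the first $m$ lags. Their sum of squares is of order $r^2m^2/s$. Informally, a portmanteau test on $m$ lags at level $\exp(-T/m)$ cannot see a sum of squares below $T^{-1/2}$. Equating the two gives $m=K/r$.

The coefficients in this construction are smaller than $T^{-1/2}$, while their absolute sum is of order $rm$. Thus it matters that $\mathcal B_0$ imposes neither a minimal size on nonzero coefficients nor a bound on $\sum_j|\beta_j|$.

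The next theorem shows that no other unit root model is substantially harder to exclude.

**Theorem 2** (The exponent is attained). *There is a universal $c>0$ with the following property. Let $1\le s\le p$ and $r\in(0,1]$ depend on $T$, with $p(\log T)^5/T\to0$ and $Tr\to\infty$. Then there are selectors $\mathcal R_T$ such that*

1. *Power: $\inf_{r\le r'\le1}P_{r'}(\mathcal R_T)\to1$.*
2. *Error: $\alpha(\mathcal R_T)\le\exp(-cT/m^*)$ for all large $T$.*

The error bound holds on all of $\mathcal B$, which includes models with further unit roots or explosive roots. Under the conditions of Theorem 2, the best error exponent is therefore of exact order $T/m^*$ on both $\mathcal B_0$ and $\mathcal B$.

The selector retains $y_{t-1}$ if the residuals from some stationary AR(1) pass a list of whiteness checks. The main ones are split sample versions of the statistic of Box and Pierce (1970), computed on windows of lags. The selector depends on $(p,s,r)$ and is meant as a benchmark. We do not claim that it is fast to compute, or that the Adaptive LASSO attains the same exponent.

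## 4. Local analysis

In the AR(1), Theorem 3 of Kock (2012) shows that the Adaptive LASSO retains $y_{t-1}$ when twice the Gaussian log likelihood ratio exceeds its tuning parameter. This suggests indexing selectors by an error exponent $\lambda_T\to\infty$.

Call a sequence of selectors *valid* if $\alpha(\mathcal R_T)\le\exp(-\lambda_T)$ for all large $T$. Call $r_T^*$ a *detection boundary* if the following two statements hold for sequences $r_T\in(0,1]$:

- If $r_T/r_T^*\to0$, every valid sequence has $P_{r_T}(\mathcal R_T)\to0$.
- If $r_T/r_T^*\to\infty$, some valid sequence has $\inf_{r_T\le r\le1}P_r(\mathcal R_T)\to1$.

**Theorem 3** (Detection boundary). *Let $\lambda_T\to\infty$, $1\le s\le p$ and $p(\log T)^5/T\to0$.*

1. *If $p\lambda_T/T\to0$, then $\lambda_T/T$ is a detection boundary.*
2. *If $p\lambda_T/T\to\infty$ and $s\lambda_T/T\to0$, then $(\lambda_T/T)\max(1,s^2/T)^{1/4}$ is a detection boundary.*
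3. *If $s\lambda_T/T\to\infty$, every valid sequence has $\sup_{0<r\le1}P_r(\mathcal R_T)\to0$.*

Suppose that $s\lambda_T=o(T)$. When $s=O(\sqrt T)$, parts 1 and 2 give the same boundary, so irrelevant lags are free in terms of rates. For larger $s$ they are free while $p\ll T/\lambda_T$, and their full cost appears as soon as $p\gg T/\lambda_T$.

For example, let $\lambda_T=T^{1/8}$ and $s=T^{3/4}$. The boundary is $T^{-7/8}$ for $p\approx T^{7/8}/\log T$, but it is $T^{-3/4}$ for $p\approx T^{7/8}\log T$.

When $p$ is proportional to $T$, the fourth root appears without any requirement on how fast the error vanishes.

**Theorem 4** (Consistency alone). *Let $1\le s\le p\le T$ and $\liminf p/T>0$. If $\alpha_0(\mathcal R_T)\to0$, then $P_{r_T}(\mathcal R_T)\to0$ for every sequence $r_T\in(0,1]$ with $r_T=O(T^{-1}+\sqrt s\,T^{-5/4})$.*

In this setting the blind spot $c/T$ of Theorem 6 in Kock (2012) widens for every uniformly consistent procedure. With $s=T^{3/4}$ it includes $\rho=-T^{-7/8}$.

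## 5. Conclusion

In the Gaussian Dickey-Fuller regression started at zero, no selector with power against the AR(1) with $\rho=-r$ has an error exponent of larger order than $1+T/m^*$. This order is attained for known variance when $p=o(T/\log^5T)$ and $Tr\to\infty$. In that range, sparsity protects the unit root decision against irrelevant lags up to $s\asymp\sqrt T$. Beyond it, the cost is at most a factor of order $(s^2/T)^{1/4}$, and this cost does occur. We have not determined the sharp constants, the attainable exponent for larger $p$, or the exponent when the alternative also contains lagged differences.

## 6. Appendix

We use the following standard facts. Let $e$ be a standard Gaussian vector and $x>0$. The Hanson-Wright inequality (Rudelson and Vershynin, 2013) gives
$$P\big(|e'Ae-\operatorname{tr}A|>C\|A\|_F\sqrt x+C\|A\|_{op}x\big)\le2\exp(-x).\tag{4}$$
In particular, if $\|M\|_F^2\le F$, then
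$$P\big(\big|\|Me\|^2-\|M\|_F^2\big|>F/2\big)\le2\exp(-cF/\|M\|_{op}^2).\tag{5}$$
If $g_t$ is a function of $e_1,\dots,e_{t-1}$ and $v\ge0$ is nonrandom, the exponential martingale gives
$$P\big(|\langle e,g\rangle|>v\sqrt{2x},\ \|g\|\le v\big)\le2\exp(-x).\tag{6}$$
For probability measures $P$ and $Q$, data processing gives
$$P(\mathcal R)\log\{1/Q(\mathcal R)\}\le \mathrm{KL}(P\|Q)+\log2.\tag{7}$$
Finally, the supremum of the modulus of a trigonometric polynomial of degree at most $T$ is at most twice its maximum over $8T$ equally spaced points. This follows from Bernstein's derivative inequality, and we call it the *grid bound*.

### 6.1. The lower bound

Work under $P_r$ and put $a=1-r$. Then $e=(I-aL)y$ is standard Gaussian. Moreover $\Delta y=H(L)e$, where $H(z)=(1-z)/(1-az)$ satisfies $\|H\|_\infty\le2$. All Jacobians equal one, so
$$\log\frac{dQ_\beta}{dP_r}=\tfrac12\|e\|^2-\tfrac12\|\phi_\beta(L)H(L)e\|^2.\tag{8}$$

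**Lemma 1.** *For an integer $m\ge0$ let $f_m(z)=1+r\sum_{j=1}^m\big(1-\frac j{m+1}\big)z^j$ and $w_m=f_mH-1$. Then $\operatorname{Re}f_m\ge1/2$ on $|z|\le1$. Moreover $w_m(0)=0$, $\|w_m\|^2\le1/(m+1)$ and $\|w_0\|^2\le r$.*

*Proof.* The Fejér kernel is nonnegative, so $\operatorname{Re}f_m\ge1-r/2$ on the circle and hence on the disc. Direct multiplication gives $(1-z)f_m=1-az-rzB_{m+1}/(m+1)$. Therefore
$$w_m=-\frac r{1-az}\cdot\frac{zB_{m+1}}{m+1}.$$
Now use $\|r/(1-az)\|_\infty=1$ and $\|B_{m+1}\|^2=m+1$. Finally, $\|w_0\|^2=r^2/(1-a^2)\le r$. □

The next lemma thins $f_m$ at random. We bound the mixture likelihood from below with the Gibbs variational inequality, applied to a product of one-coordinate posteriors as in mean field approximations.

**Lemma 2.** *There is a universal $M_0\ge1$ with the following property. Let $M_0\sqrt T\le s\le m\le\min(p,K/r)$ with $m$ an integer and $p\le T$. Put $b=rm/s$. Independently for $j\le m$, let $\beta_j=-b$ with probability $\frac sm\big(1-\frac j{m+1}\big)$ and $\beta_j=0$ otherwise. Let $\beta_j=0$ for $j>m$. Denote this prior by $\pi$, and put $\bar Q=\int Q_\beta\,d\pi$. Then*
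$$\pi(\beta\notin\mathcal B_0)\le C\exp(-c\sqrt T),\qquad \mathrm{KL}(P_r\|\bar Q)\le CT/m.$$

*Proof.* Write $\phi_\beta=f_m+\sum_{j\le m}\xi_jz^j$. The $\xi_j$ are independent and centered, with $|\xi_j|\le b$ and variance at most $v=b^2s/m$. Since $b\le K/s$,
$$h:=b\sqrt T\le M_0^{-1/2},\qquad mv\le T^{-1/2},\qquad m(Tv)^2\le T/m.\tag{9}$$

*The prior.* The number of nonzero coefficients has mean $s/2$, so it exceeds $s$ with probability at most $\exp(-s/6)$. For fixed $|z|=1$, Bernstein's inequality for bounded summands and (9) give
$$\pi\Big(\Big|\operatorname{Re}\sum_j\xi_jz^j\Big|>1/8\Big)\le2\exp(-c\sqrt T).$$
By the grid bound and Lemma 1, $\operatorname{Re}\phi_\beta\ge1/4$ on the circle, and hence on the disc, except with probability $16T\exp(-c\sqrt T)$. This proves the first claim.

*One coordinate.* Put $H_j=L^jH(L)$, $S_j=e'H_je$ and $G_j=\|H_je\|^2$. Define
$$\ell_j(\xi)=\exp(-\xi S_j-\xi^2G_j/2),\qquad D_j=E_\pi\ell_j(\xi_j),\qquad W_j=1+|S_j|/\sqrt T+G_j/T.$$
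Expectations without a subscript are under $P_r$. Since $\det(I+\xi H_j)=1$, we have $E\ell_j(\xi)=1$, and so $ED_j=1$.

The matrix $H_j$ has trace zero and operator norm at most 2. By (4), $E\exp(cW_j)\le C$. We can therefore fix $M_0$ so large that $E[W_j^4\exp(8hW_j)]\le C$. For $|\xi|\le b$,
$$|\log\ell_j|\le hW_j,\qquad|\ell_j'|\le\sqrt T\,W_j\exp(hW_j),\qquad|\ell_j''|\le TW_j^2\exp(hW_j).$$
Thus $D_j\ge\exp(-hW_j)$. As $\xi_j$ is centered, Taylor's formula gives $|D_j-1|\le TvW_j^2\exp(hW_j)$. The inequality $-\log D\le(1-D)+(1-D)^2/D$ now yields
$$E(-\log D_j)\le C(Tv)^2.\tag{10}$$

Let $q_j$ be the law with density $\ell_j/D_j$ with respect to the prior law of $\xi_j$. Let $\mu_j$ be its mean. Then $\mu_j=E_\pi[\xi_j(\ell_j(\xi_j)-1)]/D_j$, so $|\mu_j|\le v\sqrt T\,W_j\exp(2hW_j)$.

Let $\partial_d$ denote differentiation with respect to $e$ in a fixed direction $d$ with $\|d\|^2\le T$. We have
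$$\partial_d\mu_j=-\operatorname{Var}_{q_j}(\xi_j)\,\partial_dS_j-\tfrac12\operatorname{Cov}_{q_j}(\xi_j,\xi_j^2)\,\partial_dG_j.$$
Since $b\le1$, the variance and the covariance are at most $E_{q_j}\xi_j^2\le v\exp(2hW_j)$ in absolute value. The variables $\partial_dS_j$ and $\partial_dG_j$ are centered Gaussian with variance at most $64T$. By Cauchy-Schwarz,
$$E\mu_j^2+E(\partial_d\mu_j)^2\le CTv^2.\tag{11}$$

*All coordinates.* By (8),
$$\log\frac{dQ_\beta}{dP_r}-\sum_j\log\ell_j(\xi_j)=-\langle e,w_m(L)e\rangle-\tfrac12\Big\|w_m(L)e+\sum_j\xi_jH_je\Big\|^2+\tfrac12\sum_j\xi_j^2G_j=:U(\xi).$$
With $q=\bigotimes_jq_j$, this gives $d\bar Q/dP_r=(\prod_jD_j)E_q\exp U(\xi)$. The squares $\xi_j^2$ cancel in $U$, so $E_qU(\xi)=U(\mu)$. Write $\mu(z)=\sum_j\mu_jz^j$. Jensen's inequality gives
$$\log\frac{d\bar Q}{dP_r}\ge\sum_j\log D_j-\langle e,w_m(L)e\rangle-\|w_m(L)e\|^2-\|H(L)\mu(L)e\|^2.$$
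Taking expectations and using (3), (10) and Lemma 1,
$$\mathrm{KL}(P_r\|\bar Q)\le Cm(Tv)^2+T/m+4E\|\mu\hat e\|^2.\tag{12}$$

It remains to bound the last term. Let $F(e)$ be bounded and smooth, with derivatives of at most linear growth. Gaussian integration by parts gives
$$E[F^2(d'e)^2]=\|d\|^2EF^2+2E[F(\partial_dF)\,d'e]\le TEF^2+\tfrac12E[F^2(d'e)^2]+2E(\partial_dF)^2.$$
Hence $E[F^2(d'e)^2]\le2TEF^2+4E(\partial_dF)^2$.

Fix $|z|=1$. Take for $F$ the real or imaginary part of $\mu(z)$, and for $d'e$ the real or imaginary part of $\hat e(z)$. By (11) and Minkowski's inequality, $E(\partial_dF)^2\le Cm^2Tv^2$. Therefore
$$E|\mu(z)\hat e(z)|^2\le CT\,E|\mu(z)|^2+Cm^2Tv^2.$$
Integrate over the circle and use Parseval's identity, (11) and $m\le T$. This gives $E\|\mu\hat e\|^2\le Cm(Tv)^2$. The claim follows from (9) and (12). □

*Proof of Theorem 1.* By Lemma 1, the choices $\phi_\beta=f_0$ and $\phi_\beta=f_s$ belong to $\mathcal B_0$. By (8), $\mathrm{KL}(P_r\|Q_\beta)$ is at most $T\|w_0\|^2/2$ for the first and $T\|w_s\|^2/2$ for the second. Thus (7) gives
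$$\alpha_0(\mathcal R)\ge\exp\Big\{-\frac1\eta\Big(\log2+\frac T{\max(s,1/r)}\Big)\Big\}.\tag{13}$$
Let $M\ge M_0$ be a constant depending only on $\eta$, to be chosen below. If $s<M\sqrt T$ or $\min(p,K/r)\le s$, then $m^*\le\sqrt M\max(s,1/r)$, and (13) suffices.

Otherwise apply Lemma 2 with $m=\lfloor\min(p,K/r)\rfloor$. Together with (7), it gives
$$\alpha_0(\mathcal R)\ge\bar Q(\mathcal R)-\pi(\beta\notin\mathcal B_0)\ge\exp\{-(\log2+CT/m)/\eta\}-C\exp(-c\sqrt T).$$
Since $M\sqrt T\le s\le m\le T$, we have $T/m\le\sqrt T/M$ and $\sqrt T\ge M$. For $M$ large enough, the subtracted term is therefore at most half of the first term. Taking the better of this bound and (13) completes the proof. □

### 6.2. The upper bound

Let $m=\lceil C_0m^*\rceil$ and $\nu=T/m$, where $C_0\ge2$ is a large universal constant. Below, $c$ and $C$ do not depend on $C_0$, and $T$ is taken large enough. Since $m^*\le\max(p,1/r)=o(T)$, we have $\nu\to\infty$. There are two cases.

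*Case I: $m^*\ge p$.*

*Case II: $m^*<p$.* Here $m^*=\max(s,1/r,K/r)$. We round $p$ up to a multiple of $m$. This enlarges $\mathcal B$, leaves $m^*$ unchanged and preserves $p\log^5T=o(T)$. As $m\le p$, we have $\nu/\log^5T\to\infty$.

In Case II define the integer intervals $J_i=(im,(i+1)m]$ for $i\ge0$. Let $\mathcal J$ consist of $J_*=[1,2p]$ and the *windows* $J_i$ with $i<p/m$.

Put $n=\lfloor T/4\rfloor$, $I=(n,2n]$ and $I'=(3n,4n]$. We may assume that $8p\le n$ and $2m\le n$.

For $\varrho\in[r,1]$ let $a=1-\varrho$, and let $e_t=y_t-ay_{t-1}$ be the corresponding residuals. The event $\mathcal F(\varrho)$ is defined by (F1) and (F2) in Case I, and by (F1) and (F3)–(F5) in Case II. The constant $C_1$ is large and universal.

**(F1)** For every polynomial $q$ of degree at most $4p$,
$$\tfrac n2\|q/(1-az)\|^2\le\|q(L)y\|_I^2\le2n\|q/(1-az)\|^2.$$

**(F2)** $\|B_m(L)e\|^2\le2Tm$.

**(F3)** $\|\hat e\|_\infty^2\le C_1T\log T$, and $\big|\|L^je\|_{I'}^2-n\big|\le C_1\sqrt{T\log T}$ for $1\le j\le2p$.

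**(F4)** For every polynomial $f$ of degree at most $n$ with at most $2s$ nonzero coefficients,
$$\big|\|f(L)e\|_I^2-n\|f\|^2\big|\le C_1\sqrt{sT}\,(\log T)^2\|f\|^2.$$

**(F5)** For each $J\in\mathcal J$, the polynomial $g(z)=n^{-1}\sum_{j\in J}\langle e,L^je\rangle_I\,z^j$ satisfies
$$\|g\|_\infty^2\le C_1\frac{|J|\log T}T,\qquad\|g(L)e\|_{I'}^2\le C_1(|J|+\nu),\qquad\langle e,g(L)e\rangle_{I'}^2\le2C_1\nu(|J|+\nu).$$

The selector $\mathcal R_T$ is the union of the events $\mathcal F(\varrho)$ over all multiples $\varrho$ of $T^{-2}$ in $[r,1]$.

We need the following special case of the subgaussian restricted isometry theorem of Krahmer et al. (2014, Section 4). Let $\Phi$ consist of $n$ fixed rows of the circulant matrix generated by a standard Gaussian vector in $\mathbb R^T$, divided by $\sqrt n$. If $\delta\in(0,1)$ and $n\ge C\delta^{-2}k\log^4T$, then with probability at least $1-1/T$,
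$$\big|\|\Phi f\|^2-\|f\|^2\big|\le\delta\|f\|^2\quad\text{for all }f\text{ with at most }k\text{ nonzero entries}.\tag{14}$$
This applies to the array $(e_{t-j})_{t\in I,\,0\le j\le n}$, because its indices do not wrap around.

**Lemma 3.** $\inf_{r\le\varrho\le1}P_\varrho(\mathcal F(\varrho))\to1$.

*Proof.* Under $P_\varrho$ the vector $e$ is standard Gaussian.

For (F1), write
$$\frac q{1-az}=\sum_{j<4p}d_jz^j+d_{4p}\frac{\sqrt{1-a^2}\,z^{4p}}{1-az}.$$
The squared norm of this series is $\sum_jd_j^2$. Put $\tilde y_t=\sqrt{1-a^2}\,y_{t-4p}$. It suffices to show that the sample second moment matrix of $(e_t,\dots,e_{t-4p+1},\tilde y_t)$ over $I$ tends to the identity in operator norm, in probability. We check its three parts.

- The block of the $e$'s converges by (14) with $k=4p$.
- For $j<4p$, the sum $\sum_{t\in I}e_{t-j}\tilde y_t$ has martingale difference terms and variance at most $n$. So the vector of cross moments has expected squared norm at most $4p/n$.
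- The average $n^{-1}\sum_{t\in I}\tilde y_t^2$ has mean in $[1-\exp(-nr),1]$. Its variance is at most $2n^{-2}\sum_{t,t'\in I}a^{2|t-t'|}\le4/(nr)$.

These bounds are uniform in $\varrho$, which proves (F1).

Condition (F2) follows from (5) with $F=Tm$ and operator norm at most $m$. Condition (F3) follows from Gaussian tails, the grid bound and (4). Condition (F4) is (14) with $k=2s$.

For (F5), fix $|z|=1$. The real and imaginary parts of $ng(z)$ are quadratic forms with trace zero, squared Frobenius norm at most $n|J|$ and operator norm at most $|J|$. Apply (4) with $x=4\log T$ and then the grid bound. This gives the first inequality for all $J$ simultaneously.

Next, $n\|g\|^2=\sum_{j\in J}Z_j^2$, where the variables $Z_j=n^{-1/2}\langle e,L^je\rangle_I$ are centered and orthonormal. Each is a quadratic form in a symmetric matrix of operator norm at most $n^{-1/2}$. A joint fourth cumulant of such forms is a fixed linear combination of traces of products of four of these matrices, so it is $O(1/T)$. Hence
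$$\operatorname{Var}(n\|g\|^2)\le2|J|+C|J|^2/T\le C|J|.$$
Now $\sum_{J\in\mathcal J}|J|=3p$, $|J|\ge m$ and $\sqrt T=\sqrt{m\nu}$. By Chebyshev's inequality, except with probability $Cp/T$,
$$n\|g\|^2\le|J|+\sqrt T\le2(|J|+\nu)\quad\text{for all }J\in\mathcal J.$$

Condition on $e_1,\dots,e_{2n}$. The restriction of $g(L)e$ to $I'$ is then a fixed linear function of $e_{2n+1},\dots,e_T$. Its squared Frobenius norm is $n\|g\|^2$, and its operator norm is at most $\|g\|_\infty\le1$ on the event already obtained. So (5) gives the second inequality of (F5), and (6) gives the third. Each fails with probability at most $2\exp(-c\nu)$, which allows a union bound over $\mathcal J$. □

We turn to the error probability. Fix $\beta\in\mathcal B$ with support $\mathcal A$, and fix $\varrho\in[r,1]$. Define the nonrandom series
$$V=\phi_\beta/(1-az),\qquad u=(1-z)V-1.$$
Under $Q_\beta$, the vector $\epsilon=e+u(L)e$ is standard Gaussian and generates the same filtration as $y$.

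We have $V_0=1$, $u_0=0$ and $u_j=V_j-V_{j-1}$ for $j\ge1$. If $j\ge1$ and $j\notin\mathcal A$, then $V_j=aV_{j-1}$, and so $|u_j|=\varrho|V_{j-1}|=|V_{j-1}|-|V_j|$. If $j\in\mathcal A$, then $|V_j|\le|V_{j-1}|+|u_j|$. Summing and iterating these relations over $J=(i,k]$ gives
$$\sum_{j\in J\setminus\mathcal A}|u_j|\le|V_i|+\sum_{j\in J\cap\mathcal A}|u_j|,\qquad|V_k|\le a^{|J\setminus\mathcal A|}|V_i|+\sum_{j\in J\cap\mathcal A}|u_j|.\tag{15}$$
Taking $i=0$ and $k\to\infty$, and using the geometric decay of $u$ beyond lag $p$, we obtain
$$\|u\|_1\le1+2\sqrt s\,\|u\|,\qquad\|u_{(k,\infty)}\|\le a^{k-p}\|u\|\quad(k\ge p).\tag{16}$$

**Lemma 4.** *In Case II, outside an event of $Q_\beta$-probability at most $6T\exp(-\nu)$, the occurrence of $\mathcal F(\varrho)$ implies*
$$\|u_J\|^2\le C(T^{-1/2}+1/s)\quad\text{for every window }J.\tag{17}$$

*Proof.* Fix $J\in\mathcal J$, let $g$ be as in (F5), and put $\zeta=\sqrt{|J|/T}\,(\log T)^{5/2}$. Note that $\zeta\to0$ uniformly in $J$. We work on $\mathcal F(\varrho)$ and apply (6) to $\epsilon$ three times, always with $x=\nu$ and a nonrandom $v$. Since $|\mathcal J|\le T$, this accounts for the exceptional probability.

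*Step 1: the block $I$.* We use the sorting argument of Candès et al. (2006). Split the coefficients of a polynomial $f$ into groups of $s$, in decreasing order of magnitude. The norms of the groups sum to at most $\|f\|+\|f\|_1/\sqrt s$. For any restriction $f$ of $u$, (16) bounds this by $3\|u\|+s^{-1/2}$.

Apply (F4) and polarization to each pair of groups from $u_{[1,n]}$ and $u_J$. The remaining part $u_{(n,\infty)}$ has norm at most $\|u\|/T$, by (16) and $a^{n-p}\le\exp(-c\nu)$. By (3) and (F3), it contributes at most $C\|u\|^2\log T$. Since $s\le|J|$, we obtain
$$\big|\langle u(L)e,u_J(L)e\rangle_I-n\|u_J\|^2\big|\le CT\zeta(\|u\|^2+1/s).$$
On the other hand,
$$\langle\epsilon,u_J(L)e\rangle_I=n\langle g,u\rangle+\langle u(L)e,u_J(L)e\rangle_I.$$
By (F1), $\|u_J(L)e\|_I^2\le2n\|u_J\|^2$. So (6) bounds the left side by $2\sqrt{n\nu}\,\|u_J\|\le n\|u_J\|^2/2+2\nu$. Therefore
$$\tfrac n2\|u_J\|^2\le n|\langle g,u\rangle|+2\nu+CT\zeta(\|u\|^2+1/s).\tag{18}$$

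*Step 2: the block $I'$.* The polynomial $g$ is known at time $2n$, so $g(L)e$ is predictable on $I'$. Write $u(L)e=\epsilon-e$. Then (6) and (F5) give
$$|\langle u(L)e,g(L)e\rangle_{I'}|\le C\big(\sqrt{|J|\nu}+\nu\big).\tag{19}$$

*Step 3: comparison with $n\langle g,u\rangle$.* Set $e_t=0$ for $t\le0$. Grouping the products of residuals by their later time index gives
$$\langle u(L)e,g(L)e\rangle_{I'}=\sum_jg_ju_j\|L^je\|_{I'}^2+\langle e,R\rangle,\tag{20}$$
where
$$R_t=\sum_{k\ge1}e_{t-k}\sum_{j\ge1}\mathbf 1_{I'}(t+j)\,(g_ju_{j+k}+u_jg_{j+k}).$$
Only $j\le2p$ contributes, so $R_t=0$ for $t\le2n$. Hence $R$ is predictable.

Let $D(z)=\sum_{t\in I'}z^t$. Integrating over the unit circle with normalized measure, $\mathbf 1_{I'}(t)=\int D(z)z^{-t}$ and $\int|D|\le C\log T$. Thus
$$R_t=\int D(z)z^{-t}\big(f^{(z)}(L)e\big)_t,\qquad f^{(z)}_k=\sum_jz^{-j}(g_ju_{j+k}+u_jg_{j+k})\quad(k\ge1).$$
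Each of the two parts of $f^{(z)}$ is a cross-correlation of $g$ and $u$, with one of them rotated. Parseval's identity therefore gives $\|f^{(z)}\|\le2\|g\|_\infty\|u\|$. By (3), (F3) and (F5),
$$\|R\|\le C(\log T)\|g\|_\infty\|u\|\,\|\hat e\|_\infty\le C\sqrt{|J|}\,(\log T)^2\|u\|.$$

Now $\langle e,R\rangle=\langle\epsilon,R\rangle-\langle u(L)e,R\rangle$. Bound the first term by (6). For the second, use Cauchy-Schwarz and $\|u(L)e\|\le C\sqrt{T\log T}\,\|u\|$. This gives
$$|\langle e,R\rangle|\le C\sqrt{\nu T}\,\zeta\|u\|+CT\zeta\|u\|^2\le C(\nu+T\zeta\|u\|^2).$$
By (F3), (F5) and $\|g\|\le\|g\|_\infty$, the sum over $j$ in (20) differs from $n\langle g,u\rangle$ by at most $C\sqrt T\zeta\|u\|$. This obeys the same bound. Combining these estimates with (18)–(20) and $\nu/T\le1/s$ yields
$$\|u_J\|^2\le C\big(\sqrt{|J|\nu}/T+1/s+\zeta\|u\|^2\big).\tag{21}$$

*Step 4: two uses of (21).* Since $p\varrho\ge mr\ge2$, (16) gives $\|u\|^2\le2\|u_{J_*}\|^2$. Apply (21) to $J_*$ and absorb the last term. This gives
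$$\|u\|^2\le C(\sqrt{p\nu}/T+1/s).$$
Insert this bound in (21) for a window. There $\sqrt{|J|\nu}=\sqrt T$, and
$$\zeta\sqrt{p\nu}/T=\sqrt p\,(\log T)^{5/2}/T\le T^{-1/2}.$$
This proves (17). □

**Lemma 5.** *In Case II, suppose that (17) holds and that $\|(1-z^k)V\|^2\le4k$ for $1\le k\le2s$. Then $\|B_mV\|^2\le Cm(m^*)^2$.*

*Proof.* For $i\ge0$ put
$$\omega_i=\sum_{j\in J_i\cap\mathcal A}|u_j|,\qquad X_i=\sum_{j\in J_i\setminus\mathcal A}|V_{j-1}|,\qquad Y_i=\sum_{j\in J_i\cap\mathcal A}|V_{j-1}|.$$
By Cauchy-Schwarz and (17),
$$\|\omega\|^2\le Cs(T^{-1/2}+1/s)=C(K^2+1).$$
Since $(m-s)\varrho\ge1$, we have $a^{m-s}\le1/2$. So (15) gives $|V_{(i+1)m}|\le|V_{im}|/2+\omega_i$, and hence $(\sum_iV_{im}^2)^{1/2}\le2(1+\|\omega\|)$. The first part of (15) gives $\varrho X_i\le|V_{im}|+\omega_i$. Therefore
$$\|X\|\le C(1+K)/r\le Cm^*.$$

Let $j\in J_i\cap\mathcal A$. At least $s$ of the indices $j+1,\dots,j+2s$ lie outside $\mathcal A$, and all of them lie in $J_i\cup J_{i+1}$. The triangle inequality gives
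$$s|V_{j-1}|\le\sum_{k=1}^{2s}|V_{j+k-1}-V_{j-1}|+X_i+X_{i+1}.$$
Sum over the at most $s$ such $j$ and divide by $s$. We get $Y_i\le d_i+X_i+X_{i+1}$, where the $d_i\ge0$ satisfy
$$\sum_id_i=\frac1s\sum_{k=1}^{2s}\sum_{j\in\mathcal A}|V_{j+k-1}-V_{j-1}|\le\frac1s\sum_{k=1}^{2s}\sqrt s\,\|(1-z^k)V\|\le6s.$$
Thus $\|X+Y\|\le Cm^*$.

A coefficient of $zB_mV$ with index in $J_i$ is at most $(X+Y)_{i-1}+(X+Y)_i$ in absolute value, where the term with index $-1$ is zero. Hence $\|B_mV\|^2\le4m\|X+Y\|^2$. □

*Proof of Theorem 2.* Each $r'\in[r,1]$ is within $T^{-2}$ of a grid point $\varrho$. For this point,
$$\mathrm{KL}(P_\varrho\|P_{r'})=\tfrac12(\varrho-r')^2\sum_tE_\varrho y_{t-1}^2\le T^{-2}.$$
Part 1 now follows from Lemma 3 and Pinsker's inequality.

For part 2, let $\mathcal K=\{2p\}$ in Case I and $\mathcal K=\{1,\dots,2s\}$ in Case II. Every $k\in\mathcal K$ is at most $m$. Consider the event
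$$\mathcal E=\Big\{\|B_m^2(L)\epsilon\|_I^2\ge nm^3/4,\ \text{ and }\ \|B_k(L)\epsilon\|_I^2\le2nk\text{ for all }k\in\mathcal K\Big\},$$
which does not depend on $\varrho$.

The $2m-1$ coefficients of $B_m^2$ are nonnegative and sum to $m^2$. Hence $\|B_m^2\|^2\ge m^3/2$ and $\|B_m^2\|_\infty=m^2$. Also $\|B_k\|^2=\|B_k\|_\infty=k$. By (5),
$$Q_\beta(\mathcal E^c)\le2(1+|\mathcal K|)\exp(-c\nu).$$
The vector $B_k(L)\epsilon$ equals $q(L)y$ for $q=(1-z^k)\phi_\beta$, which has degree at most $3p$. On $\mathcal E\cap\mathcal F(\varrho)$, condition (F1) therefore gives
$$\|(1-z^k)V\|^2\le4k,\qquad k\in\mathcal K.\tag{22}$$

*Case I.* By (22), $\sum_{j<2p}V_j^2\le8p$. So the sums of $|V_j|$ over $[0,p)$ and over $[p,2p)$ are each at most $\sqrt8\,p$. For $j\ge p$ we have $V_{j+p}=a^pV_j$, and $a^p\le1/(1+p\varrho)$. Hence
$$\|V\|_1\le\sqrt8\,p\Big(1+\frac1{1-a^p}\Big)\le\sqrt8\,(2p+1/\varrho)\le9m^*.$$
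Since $B_m^2(1-z)V=(1-z^m)VB_m$, condition (F2) gives
$$\|B_m^2(L)\epsilon\|^2\le4\|V\|_1^2\,\|B_m(L)e\|^2\le CTm(m^*)^2.$$
For large $C_0$ this contradicts $\mathcal E$. Thus $\mathcal R_T\subset\mathcal E^c$, and $Q_\beta(\mathcal R_T)\le4\exp(-c\nu)$.

*Case II.* Outside the exceptional event of Lemma 4, both (17) and (22) hold on $\mathcal E\cap\mathcal F(\varrho)$. So Lemma 5 applies. Using (F1) with $q=(1-z^m)B_m\phi_\beta$, which has degree at most $3p$, we get
$$\|B_m^2(L)\epsilon\|_I^2\le8n\|B_mV\|^2\le Cnm(m^*)^2.$$
For large $C_0$ this again contradicts $\mathcal E$. There are at most $T^2$ grid points, so
$$Q_\beta(\mathcal R_T)\le CT\exp(-c\nu)+6T^3\exp(-\nu).$$

Both bounds are uniform in $\beta\in\mathcal B$. We have $\nu\to\infty$ in Case I and $\nu/\log T\to\infty$ in Case II. Since $\nu\ge T/\{(C_0+1)m^*\}$, part 2 follows. □

### 6.3. The local results

*Proof of Theorem 3.* Suppose that $T/m^*=o(\lambda_T)$. If a valid sequence had power at least $\eta$ along a subsequence, Theorem 1 would give $\lambda_T\le C_\eta(1+T/m^*)=o(\lambda_T)$ along it. So the power tends to zero. If instead $T/(m^*\lambda_T)\to\infty$, then $Tr_T\ge T/m^*\to\infty$, and the selectors of Theorem 2 are valid. It remains to compare $m^*$ with $T/\lambda_T$.

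Part 1 follows from $1/r\le m^*\le\max(p,1/r)$. Part 2 follows from
$$\min\{p,\ \max(1,K)/r\}\le m^*\le\max\{s,\ \max(1,K)/r\}.$$
Part 3 follows from $m^*\ge s$, which holds for every $r$. □

*Proof of Theorem 4.* The assumption on $r_T$ says that $r_T=O(\max(1,K)/T)$. Hence $m^*\ge\min\{p,\max(1,K)/r_T\}$ gives $T/m^*=O(1)$. By Theorem 1, power at least $\eta$ along a subsequence would keep $\alpha_0(\mathcal R_T)$ bounded away from zero along it. □
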